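# THE METHOD OF MULTIPLIERS WITHOUT WEIGHTS FOR VECTOR VALUED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of the method of multipliers is carried over to convex programs with finitely many objectives, with a fixed penalty and no prescribed scalarization. Step $t$ moves to an arbitrary point that increases no component of the augmented vector Lagrangian and is weakly efficient for it to within $O(t^{-3})$. The multiplier then takes $\gamma$ times its classical step. Assume a Slater type condition and that the objectives are bounded below on the feasible set. For $0<\gamma<1$ the objective vectors converge to a weakly efficient value, and the errors in feasibility and weak efficiency are $O(t^{-1+\beta})$ for every $\beta>0$. Convergence can fail for every $\gamma\geqslant1$, and also for infinitely many objectives. The multipliers need not converge, but they do if the steps are properly efficient with a common tradeoff bound, and then $\gamma=1$ is allowed. A weaker theorem is proved for pseudoconvex Lagrangians.

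*Mathematics subject classification*: primary 90C29; secondary 90C25, 90C46.
*Keywords*: vector valued programming, duality, proper efficiency, augmented Lagrangian.

## 1. Introduction

For the scalar convex program

(P) minimize $f(x)$ subject to $g(x)\leqslant0$,

duality supplies a method of solution as well as a test of optimality. In the method of multipliers of Hestenes [8] and Powell [11], one minimizes the Lagrangian plus a quadratic penalty, corrects the multiplier by the constraint residual, and repeats. Rockafellar [12], [13] proved convergence for every fixed penalty whenever an optimal multiplier exists. The residual after $t$ exact steps is $O(1/t)$, see Güler [7]. Convergence persists if the correction is scaled by any $\gamma\in(0,2)$, see Eckstein and Bertsekas [3].

Now let $f$ take values in $\mathbb R^k$, and consider

(PV) minimize $f(x)$ subject to $g(x)\leqslant0$.

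The signs $\leqslant$ and $<$ between vectors apply to every component, and $e=(1,\dots,1)$. A feasible point $x_0$ is *weakly efficient* if no feasible $x$ has $f(x)<f(x_0)$. It is *efficient* if $f(x)\leqslant f(x_0)$, with $x$ feasible, forces equality. Following Geoffrion [6], it is *properly efficient with constant* $M>0$ if, whenever $x$ is feasible and $f_i(x)<f_i(x_0)$, some $j$ satisfies
$$f_i(x_0)-f_i(x)\leqslant M\,(f_j(x)-f_j(x_0)).$$

Weir [15] used the Lagrangian $f(x)+(y\cdot g(x))e$, studied earlier by Tanino and Sawaragi [14], to give (PV) a dual of the type of Wolfe [16]:

(DV) maximize $f(x)+(y\cdot g(x))e$
subject to $\nabla(\lambda\cdot f+y\cdot g)(x)=0,\ y\geqslant0,\ \lambda>0,\ \lambda\cdot e=1$.

The strong duality results of [15] start from a known properly efficient point and produce a multiplier. It is natural to ask whether this duality can also find the point. The Lagrangian is well suited to the question. All its components have the same gradient in $y$, so the multiplier can be corrected without deciding how the objectives are to be weighted.

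Fixing $\lambda$ in advance reduces the question to (P), but presupposes the tradeoffs. Descent methods that need no fixed weights were developed by Fliege and Svaiter [5] and by Bonnel, Iusem and Svaiter [1]. Their analysis rests on the decrease of all the objectives, which is lost when a multiplier changes. The closest earlier work is that of Cocchi and Lapucci [2], who apply such descent to the augmented Lagrangian used below. They confine the multipliers to a prescribed bounded set, allow the penalty to grow without bound, and draw conclusions about cluster points. Other primal-dual schemes appear in [9] and [10]. We know of no counterpart of Rockafellar's theorem in which the penalty is fixed and the choice among improving efficient points is left free.

Such a theorem is proved in Section 2, for convex programs that satisfy a Slater type condition and whose objectives are bounded below on the feasible set. If $0<\gamma<1$ and the subproblems are solved to within $O(t^{-3})$, the objective vectors converge, and the residual decays at the scalar rate up to an arbitrarily small power of $t$. The scalar proof is not available, since there is no fixed dual function and the multipliers may oscillate for ever. It is replaced by a combinatorial argument, which needs $k$ to be finite.

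Section 3 shows that uniform proper efficiency restores both the classical step $\gamma=1$ and the convergence of the multipliers. Section 4 treats the pseudoconvex Lagrangians of [15], with weaker conclusions. Section 5 gives examples that mark the limits of the results.

## 2. Multipliers for convex programs

We first define the method and establish some lemmas. Equality constraints and a convex set $X\subseteq\mathbb R^n$ cause no extra difficulty, so we consider

(PEV) minimize $f(x)$ subject to $g(x)\leqslant0,\ h(x)=0,\ x\in X$,

where $g$ has $m$ components and $h$ has $l$. Put $G=(g,h)$ and $Y=\mathbb R^m_+\times\mathbb R^l$, and write vectors of $\mathbb R^m\times\mathbb R^l$ as $u=(u',u'')$. Call $(x,u)$ *admissible* if $x\in X$, $g(x)\leqslant u'$ and $h(x)=u''$. For a fixed $\rho>0$ the augmented Lagrangian is
$$L(x,y)=f(x)+\min\{y\cdot u+\tfrac\rho2|u|^2:(x,u)\text{ admissible}\}\,e .$$
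The minimum is attained at $u(x,y)=(\max\{g(x),-y'/\rho\},\,h(x))$, the maximum being taken componentwise.

**DEFINITION.** A *run* with step $\gamma>0$ and tolerances $\varepsilon_t\geqslant0$ is a sequence $(x_t,y_t)$, with $x_t\in X$ and $y_0\in Y$, such that for $t\geqslant1$
$$L(x_t,y_{t-1})\leqslant L(x_{t-1},y_{t-1}),\tag{1}$$
$$\text{no }x\in X\text{ satisfies }L(x,y_{t-1})<L(x_t,y_{t-1})-\varepsilon_te,\tag{2}$$
$$y_t=y_{t-1}+\gamma\rho u_t,\qquad\text{where }u_t=u(x_t,y_{t-1}).\tag{3}$$

Thus $x_t$ may come from any descent method that is started at $x_{t-1}$ and stopped once (2) holds. The method may change from step to step.

The hypotheses are as follows.

(A1) $X$ is closed, the components of $f$ and $g$ are convex on $\mathbb R^n$, and $h$ is affine.

(A2) There are $\sigma>0$ and $B$ such that each $u$ with $|u|\leqslant\sigma$ belongs to an admissible pair $(x,u)$ with $f(x)\leqslant Be$.

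(A3) Each $f_i$ is bounded below on the feasible set.

For (PV), condition (A2) is Slater's condition.

Suppose these hold, and let $(x,u)$ be admissible with $u\neq0$. Take the point $\tilde x$ that (A2) provides for $-\sigma u/|u|$. Then $\bar x=(\sigma x+|u|\tilde x)/(\sigma+|u|)$ is feasible, and
$$f(\bar x)\leqslant\frac{\sigma f(x)+|u|Be}{\sigma+|u|}.\tag{4}$$
For $u=0$ take $\bar x=x$. With (A3) this gives
$$f(x)\geqslant-C(1+|u|)e\quad\text{for all admissible }(x,u).\tag{5}$$
Here and below, $C$ denotes constants that may depend on the program and the run, but not on the time indices.

By (5), the components of $L(\cdot,y)$ are bounded below. So a step satisfying (1) and (2) exists whenever $\varepsilon_t>0$. One may, for instance, approximately minimize $\max_i\{L_i(x,y_{t-1})-L_i(x_{t-1},y_{t-1})\}$.

Dividing $f$, $y_t$ and $\varepsilon_t$ by $\rho$, we take $\rho=1$ in all proofs and examples. For $t\geqslant1$ put
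$$p_t=y_{t-1}+u_t=y_t+(1-\gamma)u_t,\qquad r_t=|u_t|^2,\qquad z_t=f(x_t)+(y_t\cdot u_t+\tfrac12r_t)e.$$
The formula for $u(x,y)$ shows that $p_t\in Y$ and $p_t\cdot u_t=p_t\cdot G(x_t)$. If $\gamma\leqslant1$, then $y_t=(1-\gamma)y_{t-1}+\gamma p_t\in Y$.

We have $L(x_{t+1},y_t)=z_{t+1}-\gamma r_{t+1}e$. Also $L(x_t,y_t)\leqslant z_t$, since $(x_t,u_t)$ is admissible. Hence (1) gives
$$s_t:=\tfrac2\gamma(z_t-z_{t+1})+2r_{t+1}e\geqslant0.\tag{6}$$
Write $S(a,b)=s_a+\dots+s_{b-1}$.

In Lemmas 2.1 to 2.3 we assume (A1)–(A3), $0<\gamma<1$ and $\varepsilon_t=ct^{-3}$ with $c>0$. Set
$$\kappa=\frac{1-\gamma}{2\gamma},\qquad\eta_t=\frac{4\varepsilon_t}{\gamma(1-\gamma)},\qquad E_t=r_t+2\sum_{j\geqslant t}\eta_j .$$

**LEMMA 2.1.** *For each $t\geqslant1$ there is $\lambda_t\geqslant0$, with $\lambda_t\cdot e=1$, such that for all admissible $(x,u)$ and all $0<\theta\leqslant1$*
$$\lambda_t\cdot(f(x)-f(x_t))+p_t\cdot(u-u_t)\geqslant-\frac{\varepsilon_t}\theta-\frac\theta2|u-u_t|^2.\tag{7}$$

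PROOF. The admissible pairs form a convex set, so the components of $L(\cdot,y_{t-1})$ are convex. By (2) and the theorem of the alternative [4], there is a weight $\lambda_t$ for which $x_t$ minimizes $\lambda_t\cdot L(\cdot,y_{t-1})$ on $X$ to within $\varepsilon_t$. Thus $(x_t,u_t)$ minimizes
$$\lambda_t\cdot f(x)+y_{t-1}\cdot u+\tfrac12|u|^2$$
over admissible pairs to within $\varepsilon_t$. Compare it with $(1-\theta)(x_t,u_t)+\theta(x,u)$, use the convexity of $f$, and divide by $\theta$. ∎

**LEMMA 2.2.** *For $1\leqslant a<b$,*
$$\lambda_a\cdot S(a,b)\leqslant\sum_{j=a+1}^b\big(|u_j-u_b|^2+r_j-r_b\big)+r_a-r_b-\kappa|u_b-u_a|^2+\eta_a,\tag{8}$$
$$\lambda_b\cdot S(a,b)\geqslant\sum_{j=a+1}^b\big(|u_j-u_a|^2+r_j-r_a\big)+r_a-r_b-\eta_b.\tag{9}$$
*Moreover,*
$$E_t-E_{t+1}\geqslant\lambda_t\cdot s_t+\kappa|u_{t+1}-u_t|^2+\eta_t\quad\text{and}\quad E_t-E_{t+1}\geqslant|r_t-r_{t+1}|.\tag{10}$$

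PROOF. For $a,b\geqslant1$ in either order, apply (7) at time $a$ to $(x_b,u_b)$. Since $p_a=y_a+(1-\gamma)u_a$ and $2u_a\cdot(u_b-u_a)=r_b-r_a-|u_b-u_a|^2$, we obtain
$$\lambda_a\cdot(z_b-z_a)\geqslant(y_b-y_a)\cdot u_b+\frac\gamma2(r_b-r_a)+\frac{1-\gamma-\theta}2|u_b-u_a|^2-\frac{\varepsilon_a}\theta .$$
Take $\theta=(1-\gamma)/2$ and multiply by $2/\gamma$. For $a<b$,
$$S(a,b)=\tfrac2\gamma(z_a-z_b)+2\sum_{j=a+1}^br_je,\qquad y_b-y_a=\gamma\sum_{j=a+1}^bu_j .$$
Together with $2u_j\cdot(u_j-u_b)=|u_j-u_b|^2+r_j-r_b$, this gives (8). Exchanging $a$ and $b$ in the first inequality gives (9).

The first part of (10) is (8) with $a=t$ and $b=t+1$. It implies $d:=r_t-r_{t+1}\geqslant-\eta_t$, so $E_t-E_{t+1}=d+2\eta_t\geqslant|d|$. ∎

**LEMMA 2.3.** *The sequences $u_t$ and $y_t$ are bounded, $z_t$ is bounded below, and $s_t\leqslant Cte$.*

PROOF. By (10), $r_t\leqslant E_1$. By (5), $f(x_t)$ is then bounded below. In (7) take $\theta=1$ and $u=-\sigma p_t/|p_t|$ (or $u=0$ if $p_t=0$), with $x$ given by (A2). This yields $p_t\cdot u_t\leqslant C-\sigma|p_t|$. Therefore
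$$|y_t|^2-|y_{t-1}|^2=2\gamma p_t\cdot u_t-\gamma(2-\gamma)r_t\leqslant2\gamma(C-\sigma|p_t|).$$
So either $|y_t|\leqslant|y_{t-1}|$, or else $|p_t|\leqslant C/\sigma$ and $|y_t|\leqslant C/\sigma+|u_t|$. Hence $y_t$ is bounded and $z_t$ is bounded below. Finally, (6) gives $z_t\leqslant Cte$, and then $s_t\leqslant Cte$. ∎

By (6), $z_t$ will converge if $\sum r_t<\infty$. Inequality (10) and the boundedness of $y_t$ give only $r_t=O(1/t)$, as in Section 4.

The difficulty may be seen by regarding $u_t$ as the velocity of the multiplier. The velocity has to turn, because the multiplier stays bounded, but (10) charges very little for a turn made in many small steps. The next lemma shows that every turn is costly if the weights $\lambda_t$ fall into few classes.

Intervals below consist of integers. The *oscillation* of $u$ on an interval is the largest value of $|u_i-u_j|$ there.

**LEMMA 2.4.** *Let vectors $u_t$ and nonincreasing numbers $W_t$ be given on an interval, and let each $t$ be given a colour. Suppose that*

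(i) $|u_{t+1}-u_t|^2\leqslant W_t-W_{t+1}$;

(ii) *whenever $t_0<\dots<t_\nu$ have the same colour, $\nu\geqslant1$, and $u$ has oscillation at most $\omega$ on each $[t_{i-1},t_i]$,*
$$\frac1{t_\nu-t_0}\sum_{j=t_0+1}^{t_\nu}|u_j-u_{t_0}|^2\leqslant2\omega^2+W_{t_0}-W_{t_\nu}.$$

*Then for each $\alpha>0$ there is $A$, depending only on $\alpha$, with the following property. If $a<b$ and $q$ colours occur in $[a,b]$, then*
$$|u_b-u_a|^2\leqslant Aq^A(b-a)^\alpha(W_a-W_b).\tag{11}$$

PROOF. Choose a positive integer $H$ such that $R=36(H+2)$ satisfies $2^{H\alpha}\geqslant R^2$, and put $A=2R^2\log R$. We use induction on $b-a$. The case $b-a=1$ follows from (i).

Put $\delta=|u_b-u_a|/R$. If $W_a-W_b\geqslant\delta^2$, then (11) holds because $A\geqslant R^2$. So assume $W_a-W_b<\delta^2$. By (i), each step of $u$ in $[a,b]$ is shorter than $\delta$.

Let $a_0=a$, and let $a_i$ be the first $t\in(a_{i-1},b]$ with $|u_t-u_{a_{i-1}}|\geqslant\delta$, for as long as one exists. This defines pieces $J_i=[a_{i-1},a_i]$, $1\leqslant i\leqslant\nu$, with
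$$\delta\leqslant|u_{a_i}-u_{a_{i-1}}|<2\delta,\qquad|u_b-u_{a_\nu}|<\delta .$$
Each piece is a proper subinterval of $[a,b]$. If $q_i$ colours occur in $J_i$, the induction hypothesis gives
$$\delta^2\leqslant A\,q_i^A\,(a_i-a_{i-1})^\alpha\,(W_{a_{i-1}}-W_{a_i}).$$
None of the last three factors exceeds its counterpart for $[a,b]$. It therefore suffices to find a piece for which one of them is at most $R^{-2}$ times its counterpart.

*Case 1: $\nu\geqslant R^2$.* Some piece has $W_{a_{i-1}}-W_{a_i}\leqslant R^{-2}(W_a-W_b)$.

*Case 2: $\nu<R^2$, and every colour is absent from some piece.* Then some piece lacks at least $q/R^2$ of the $q$ colours. For that piece,
$$q_i^A\leqslant q^A\exp(-A/R^2)=R^{-2}q^A .$$

*Case 3: some colour occurs in every piece.* Choose $t_i\in J_i$ of that colour, so that $t_1\leqslant\dots\leqslant t_\nu$. On $J_i\cup J_{i+1}$ all values of $u$ lie within $3\delta$ of $u_{a_i}$. So the oscillation on $[t_i,t_{i+1}]$ is at most $6\delta$. Applying (ii), with repeated times discarded, gives
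$$\sum_{j=t_i+1}^{t_\nu}|u_j-u_{t_i}|^2\leqslant73\delta^2(t_\nu-t_i).$$
Since $73/225<1/3$, the set
$$K_i=\{j\in(t_i,t_\nu]:|u_j-u_{t_i}|\leqslant15\delta\}$$
has at least $\frac23(t_\nu-t_i)$ members. If $i<i'$ and $|u_{t_{i'}}-u_{t_i}|>30\delta$, then $K_{i'}\subseteq(t_i,t_\nu]\setminus K_i$. Hence
$$t_\nu-t_{i'}\leqslant\tfrac12(t_\nu-t_i).\tag{12}$$

Start at $i=1$, and pass repeatedly from $i$ to the first such $i'$. Each passage moves $u$ by at most $36\delta$, while
$$|u_{t_\nu}-u_{t_1}|\geqslant(R-6)\delta=(36H+66)\delta .$$
So $H$ passages can be made, and they end at an index $i$ with $|u_{t_\nu}-u_{t_i}|\geqslant66\delta$. In particular $i\leqslant\nu-2$, so $J_{i+1}\subseteq[t_i,t_\nu]$. By (12),
$$(a_{i+1}-a_i)^\alpha\leqslant2^{-H\alpha}(b-a)^\alpha\leqslant R^{-2}(b-a)^\alpha .$$
This completes the induction. ∎

**THEOREM 2.5.** (Convergence). *Assume* (A1)–(A3). *Let $\rho>0$, $0<\gamma<1$ and $\varepsilon_t=O(t^{-3})$. Then every run has the following properties.*

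(i) *For each $\beta>0$ there is $C$ such that $x_t$ violates no constraint by more than $Ct^{-1+\beta}$, and no feasible $x$ satisfies $f(x)<f(x_t)-Ct^{-1+\beta}e$.*

(ii) *The vectors $f(x_t)$ converge to a weakly efficient value $z^*$. That is, no feasible $x$ has $f(x)<z^*$, and for each $\epsilon>0$ some feasible $x$ has $f(x)\leqslant z^*+\epsilon e$. Every cluster point of $x_t$ is weakly efficient for* (PEV), *with value $z^*$.*

(iii) *The multipliers are bounded. For each of their cluster points $y^*$ there is $\lambda^*\geqslant0$, with $\lambda^*\cdot e=1$, such that*
$$\lambda^*\cdot f(x)+y^*\cdot G(x)\geqslant\lambda^*\cdot z^*\quad\text{for all }x\in X.\tag{13}$$

PROOF. By enlarging the tolerances we may assume $\varepsilon_t=ct^{-3}$ with $c>0$.

Let $N$ be large. For $t\in[N,2N]$, round each number $\max\{\lambda_{t,i},N^{-5}\}$ up to a power of $\frac12$. Call the resulting vector $\mu_t$ the colour of $t$. There are at most $(1+5\log_2N)^k$ colours, and
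$$\lambda_t\leqslant\mu_t\leqslant2\lambda_t+2N^{-5}e.\tag{14}$$
By Lemma 2.3, $N^{-5}e\cdot s_t\leqslant\eta_t$ on $[N,2N]$ once $N$ is large.

We verify the hypotheses of Lemma 2.4 for $W_t=\max\{11,1/\kappa\}E_t$. Hypothesis (i) follows from (10). For (ii), let $t_0<\dots<t_\nu$ have the colour $\mu$, with oscillation at most $\omega$ between consecutive times. Put $T=t_\nu-t_0$ and $\Delta=E_{t_0}-E_{t_\nu}$. By (10) and the monotonicity of $\eta_t$,
$$|r_i-r_j|\leqslant\Delta\ \text{ and }\ \eta_j\leqslant\Delta\quad(t_0\leqslant i,j\leqslant t_\nu),\qquad\sum_{t=t_0}^{t_\nu-1}\eta_t\leqslant\Delta .$$
Consequently
$$\begin{aligned}
\sum_{j=t_0+1}^{t_\nu}|u_j-u_{t_0}|^2-(T+2)\Delta
&\leqslant\lambda_{t_\nu}\cdot S(t_0,t_\nu)&&\text{(by (9))}\\
&\leqslant\sum_{i=1}^\nu\mu\cdot S(t_{i-1},t_i)&&\text{(by (6), (14))}\\
&\leqslant2\sum_{i=1}^\nu\lambda_{t_{i-1}}\cdot S(t_{i-1},t_i)+2\Delta&&\text{(by (6), (14))}\\
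&\leqslant2T(\omega^2+3\Delta)+2\Delta&&\text{(by (8)).}
\end{aligned}$$
So the sum of squares is at most $T(2\omega^2+11\Delta)$, which gives hypothesis (ii).

Fix $0<\alpha<\frac13$. The number of colours is bounded by a power of $\log N$, so for large $N$ Lemma 2.4 gives
$$|u_b-u_a|^2\leqslant N^{2\alpha}(E_a-E_b)\qquad(N\leqslant a\leqslant b\leqslant2N).\tag{15}$$

Let $\ell=\lfloor N^{1-3\alpha}\rfloor$ and $[a,a+\ell]\subseteq[N,2N]$. The mean of $u_{a+1},\dots,u_{a+\ell}$ is $(y_{a+\ell}-y_a)/(\gamma\ell)$, which has norm at most $C/\ell$. By (15), $u_{a+\ell}$ lies within $N^\alpha(E_a-E_{a+\ell})^{1/2}$ of this mean. Since $E_t-r_t=O(t^{-2})$, we obtain
$$E_{a+\ell}\leqslant C\ell^{-2}+2N^{2\alpha}(E_a-E_{a+\ell}).$$
Equivalently,
$$E_{a+\ell}-C\ell^{-2}\leqslant\Big(1-\frac1{1+2N^{2\alpha}}\Big)(E_a-C\ell^{-2}).$$
At least $\lfloor N^{3\alpha}\rfloor$ consecutive intervals of length $\ell$ fit into $[N,2N]$, and $E_t$ is nonincreasing. Hence
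$$E_{2N}\leqslant C\ell^{-2}+E_1\exp\Big(-\frac{\lfloor N^{3\alpha}\rfloor}{1+2N^{2\alpha}}\Big)=O(N^{-2+6\alpha}).$$
As $\alpha$ is arbitrarily small, $|u_t|=O(t^{-1+\beta})$ for every $\beta>0$.

Since $(x_t,u_t)$ is admissible, this bounds the constraint violation. For feasible $x$, inequality (7) with $u=0$ and $\theta=1$ gives
$$\lambda_t\cdot(f(x)-f(x_t))\geqslant p_t\cdot u_t-\varepsilon_t-\tfrac12r_t .$$
As $p_t$ is bounded, (i) follows.

We now know that $\sum r_t<\infty$. By (6), each component of $z_t+\gamma\sum_{j>t}r_je$ is nonincreasing, and by Lemma 2.3 it is bounded below. So $z_t$ has a limit $z^*$. Since $z_t-f(x_t)\to0$, also $f(x_t)\to z^*$. The remaining assertions of (ii) follow from (i), from (4) applied to $(x_t,u_t)$, and from continuity.

For (iii), take a subsequence along which $(\lambda_t,y_t)\to(\lambda^*,y^*)$. Pass to the limit in (7), and then let $\theta\to0$. This gives
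$$\lambda^*\cdot(f(x)-z^*)+y^*\cdot u\geqslant0\quad\text{for all admissible }(x,u).\tag{16}$$
Putting $u=G(x)$ gives (13). ∎

**REMARK 2.6.** (i) If $x_t$ is bounded and every $f_i$ is strictly convex, then $x_t$ itself converges. Otherwise the midpoint of two distinct cluster points would be feasible with value $<z^*$.

(ii) We do not know whether $\beta=0$ can be taken. Example 5.2 shows that $\beta<0$ cannot.

## 3. Proper efficiency and convergence of the multipliers

Theorem 2.5 asserts only weak efficiency of the limit, and only boundedness of the multipliers. Both conclusions improve when the tradeoffs stay bounded. Condition (a) below is a condition on the steps. Condition (b) involves only the limit, and says that no objective can be deleted without destroying its weak efficiency.

**THEOREM 3.1.** (Strong Duality in the Limit). *Assume* (A1)–(A3), *and let a run satisfy one of the following conditions.*

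(a) *$0<\gamma\leqslant1$, and every $x_t$, $t\geqslant1$, is properly efficient for $L(\cdot,y_{t-1})$ on $X$ with the same constant $M$.*

(b) *The hypotheses of Theorem 2.5 hold, $k\geqslant2$, and for each $i$ some feasible $x$ has $f_j(x)<z_j^*$ for all $j\neq i$.*

*Then $f(x_t)$ and $y_t$ converge, to $z^*$ and $y^*$ say, and* (13) *holds with some $\lambda^*>0$. Every cluster point $x^*$ of $x_t$ is properly efficient for* (PEV) *and satisfies $y^*\cdot G(x^*)=0$. For* (PV) *with differentiable data, $(x^*,\lambda^*,y^*)$ is feasible for* (DV), *and the primal and dual objective values both equal $z^*$.*

PROOF. We first show that the weights may be taken to satisfy $\lambda_t\geqslant\delta e$ for some $\delta>0$ and all large $t$.

In case (b), every cluster point $\lambda^*$ of $\lambda_t$ satisfies $\lambda^*\cdot(f(x)-z^*)\geqslant0$ for feasible $x$, by (16). The hypothesis therefore excludes $\lambda_i^*=0$.

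In case (a) we use Geoffrion's argument [6]. Put $F=L(\cdot,y_{t-1})-L(x_t,y_{t-1})$. For each $i$ the convex system
$$F_i<0,\qquad F_i+MF_j<0\quad(j\neq i)$$
has no solution in $X$. By [4], $F_i+M\sum_{j\neq i}\pi_{ij}F_j\geqslant0$ on $X$ for some $\pi_{ij}\geqslant0$ with $\sum_j\pi_{ij}\leqslant1$. Summing over $i$ and normalizing gives $\lambda_t\geqslant e/(k(1+M))$ with $\lambda_t\cdot F\geqslant0$. For these weights (7) holds with $\varepsilon_t=0$, so we may let $\theta\to0$. The proofs of Lemmas 2.2 and 2.3 then apply with $\eta_t=0$, including when $\gamma=1$.

In both cases (10) now gives
$$\sum_{j\geqslant t}|s_j|\leqslant CE_t\quad\text{for large }t.\tag{17}$$
Inequality (7), applied to a feasible point with $u=0$, shows that $\lambda_t\cdot z_t$ is bounded above. But
$$z_t=z_1+\gamma\sum_{j=2}^tr_je-\tfrac\gamma2S(1,t).$$
So $\sum r_t<\infty$, and hence $\sum E_t<\infty$. It follows that $z_t$ and $f(x_t)$ have a common limit $z^*$. By (17), $f(x_t)-z^*$ differs from a multiple of $e$ by $O(E_t)$.

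Let $(\lambda^*,y^*)$ be a cluster point of $(\lambda_t,y_t)$. Then $\lambda^*>0$, and (16) follows as before. Applied to $(x_t,u_t)$, it gives
$$\lambda^*\cdot(f(x_t)-z^*)+y^*\cdot u_t\geqslant0 .$$
Next apply (7), with $\theta=1$, to $(x_j,u_j)$ and let $j\to\infty$:
$$\lambda_t\cdot(z^*-f(x_t))-p_t\cdot u_t\geqslant-\varepsilon_t-\tfrac12r_t .$$
Add the two inequalities. Since $(\lambda^*-\lambda_t)\cdot e=0$, we get $(p_t-y^*)\cdot u_t\leqslant CE_t$. Thus, for large $t$,
$$|y_t-y^*|^2-|y_{t-1}-y^*|^2=2\gamma(p_t-y^*)\cdot u_t-\gamma(2-\gamma)r_t\leqslant CE_t .$$
The right side is summable and $y^*$ is a cluster point, so $y_t\to y^*$.

A cluster point $x^*$ is feasible and has $f(x^*)=z^*$. By (13) and $y^*\in Y$, we have $y^*\cdot G(x^*)=0$, and $x^*$ minimizes $\lambda^*\cdot f+y^*\cdot G$ on $X$. Hence it minimizes $\lambda^*\cdot f$ on the feasible set, and is properly efficient by [6, Theorem 1]. For differentiable (PV), the gradient of $\lambda^*\cdot f+y^*\cdot g$ vanishes at $x^*$, which gives the last assertion. ∎

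## 4. Multipliers for nonconvex programs

Weir [15, Theorem 3.1] obtained weak duality when each component of the Lagrangian is pseudoconvex. This means that $\phi(x)<\phi(x_0)$ implies $\nabla\phi(x_0)\cdot(x-x_0)<0$ for each component $\phi$. Weighted sums of such functions need not be pseudoconvex, so Lemma 2.1 is no longer available. Nevertheless, the weak duality argument by itself is enough to drive the residual to zero. The rate obtained is slower, and convergence of $f(x_t)$ is not claimed.

**THEOREM 4.1.** *Let $X$ be open and convex, let $f$ and $G$ be differentiable on $X$, and let $f$ be bounded below on $X$. Assume* (A2), *and that every component of $f+(y\cdot G)e$ is pseudoconvex for each $y\in Y$. Let $\rho>0$ and $0<\gamma<1$. Suppose that $(x_t,y_t)$ is as in the definition of a run, except that* (2) *is replaced by the condition that some convex combination of the gradients $\nabla_xL_i(x_t,y_{t-1})$ vanishes.*

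*Then $y_t$ is bounded, $x_t$ violates no constraint by more than $Ct^{-1/2}$, and no feasible $x$ satisfies $f(x)<f(x_t)-Ct^{-1/2}e$. Every cluster point of $x_t$ in $X$ is weakly efficient for* (PEV).

PROOF. The gradient $\nabla_xL_i(x_t,y_{t-1})$ equals $\nabla(f_i+p_t\cdot G)(x_t)$. We claim that
$$\max_i\,(f_i(x)-f_i(x_t))+p_t\cdot(u-u_t)\geqslant0\quad\text{for all admissible }(x,u).\tag{18}$$
Suppose not. Since $p_t\cdot G(x)\leqslant p_t\cdot u$ and $p_t\cdot G(x_t)=p_t\cdot u_t$, every function $f_i+p_t\cdot G$ is smaller at $x$ than at $x_t$. By pseudoconvexity, all their gradients at $x_t$ have negative inner product with $x-x_t$. Then no convex combination of them vanishes, contrary to hypothesis.

By (1),
$$f(x_{t+1})-f(x_t)\leqslant\big(y_t\cdot(u_t-u_{t+1})+\tfrac12(r_t-r_{t+1})\big)e .$$
Combining this with (18) at $(x_{t+1},u_{t+1})$ gives
$$(1-\gamma)|u_{t+1}-u_t|^2\leqslant\gamma(r_t-r_{t+1}).\tag{19}$$
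So $r_t$ is nonincreasing. The proof of Lemma 2.3, with (18) in place of (7), shows that $y_t$ is bounded.

The mean of $\ell$ consecutive vectors $u_j$ therefore has norm at most $C/\ell$. By (19) and the Cauchy–Schwarz inequality,
$$r_{a+\ell}\leqslant C\ell^{-2}+C\ell\,(r_a-r_{a+\ell})\qquad(a,\ell\geqslant1).$$
Given $0<\delta\leqslant r_1$, take $\ell=\lceil(4C/\delta)^{1/2}\rceil$. If $r_{a+\ell}>\delta/2$, then $r_a-r_{a+\ell}>\delta/(4C\ell)$. So $r_t$ falls from at most $\delta$ to at most $\delta/2$ within $O(\ell^2)=O(1/\delta)$ steps. Summing over successive halvings gives $r_t=O(1/t)$.

This bounds the constraint violation. The assertions about efficiency follow from (18) with $u=0$. ∎

## 5. Examples

The first two examples use the linear program

minimize $(-3x,\,-5x)$ subject to $x\leqslant0$.

It satisfies (A1)–(A3), and its only weakly efficient point is $0$. For $x\geqslant-y$ we have $u(x,y)=x$ and
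$$L(x,y)=\big((y-3)x+\tfrac12x^2,\ (y-5)x+\tfrac12x^2\big).$$
If $3\leqslant x+y\leqslant5$, then $x$ is the unique minimizer of a convex combination of the components of $L(\cdot,y)$, so it is efficient for $L(\cdot,y)$. The substitution $(x,y)\mapsto(-x,8-y)$ exchanges the two displayed components.

**EXAMPLE 5.1.** (The step must be less than one.) Let $\gamma\geqslant1$, and put
$$x_t=\frac2\gamma(-1)^t,\qquad y_t=4+(-1)^t .$$
Then (3) holds. Also $x_t+y_{t-1}=4+(-1)^t(2/\gamma-1)$ lies in $[3,5]$, so (2) holds with $\varepsilon_t=0$. At each step one component of $L$ is unchanged and the other decreases, so (1) holds. This run cycles, and every second iterate violates the constraint by $2/\gamma$.

Thus the scalar range $0<\gamma<2$ is exactly halved. When $\gamma=1$, each $x_t$ minimizes one component of $L(\cdot,y_{t-1})$, and a loss of second order in that component buys a gain of first order in the other. The steps are therefore efficient but not properly efficient, in the same way as in the example $(x,x^2)$ of [15, Remark 2.6]. So proper efficiency cannot be weakened to efficiency in Theorem 3.1(a).

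**EXAMPLE 5.2.** (The multipliers need not converge.) Let $\frac12<\gamma<1$. Suppose that $x_t=c$ and $y_t=5-(1-\gamma)c$, where $0<c\leqslant1$. Choose a positive integer $N$ so large that
$$c'=\frac{2-(1-\gamma)c}{N\gamma+1-\gamma}\leqslant(2\gamma-1)c,$$
and put $x_{t+1}=\dots=x_{t+N}=-c'$.

The second component of $L(\cdot,y_t)$ is a parabola with vertex at $(1-\gamma)c$, and $-c'$ is no farther from the vertex than $c$ is. The first component is the second plus $2x$. So (1) holds at the first of these steps, and it holds trivially at the others. The numbers $x_j+y_{j-1}$ decrease from below $5$ to exactly $3$, so (2) holds with zero tolerance. Finally, $y_{t+N}=3+(1-\gamma)c'$.

The new state is the mirror image of the old one, with $c'$ in place of $c$, so the construction can be repeated indefinitely. The resulting run has $\liminf y_t=3$ and $\limsup y_t=5$. By (3), the constraint violations have an infinite sum. Hence the exponent in Theorem 2.5(i) cannot be lowered below $-1$.

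**EXAMPLE 5.3.** (The number of objectives must be finite.) Let $x=(\xi,v)\in X=\mathbb R^2\times[-1,1]$, with the constraint $\xi=0$. Take as objectives $v$, $-v$, and $a\cdot\xi$ for all unit vectors $a$. This compact family of linear objectives satisfies (A1)–(A3) uniformly.

Let $0<\gamma<1$, and start with $\det(y_0,\xi_0)\neq0$. Let $\xi_t$ minimize
$$|\xi-\xi_{t-1}|+y_{t-1}\cdot\xi+\tfrac12|\xi|^2 .$$
Put $d_t=|\xi_t-\xi_{t-1}|$, and choose any $v_t\in[-1,1]$ with $|v_t-v_{t-1}|\leqslant d_t$.

Each objective rises by at most $d_t$, while $y_{t-1}\cdot\xi+\frac12|\xi|^2$ falls by at least $d_t$. So (1) holds. The vector $p_t=y_{t-1}+\xi_t$ is the projection of $y_{t-1}+\xi_{t-1}$ on the unit disc. Thus $-p_t$ is a convex combination of unit vectors, and $x_t$ minimizes the corresponding combination of components of $L$. So (2) holds with $\varepsilon_t=0$.

Since $y_{t-1}+\xi_{t-1}=(1+d_t)p_t$, we have
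$$\det(y_t,\xi_t)=\det(y_{t-1},p_t)=\frac{\det(y_{t-1},\xi_{t-1})}{1+d_t}.$$
Suppose that $\sum d_t<\infty$. Then these determinants have a nonzero limit, and $\xi_t$ converges. The sequence $y_t=p_t-(1-\gamma)\xi_t$ is then bounded and has increments $\gamma\xi_t$, so $\xi_t\to0$. This forces the determinants to tend to $0$, a contradiction.

Hence $\sum d_t=\infty$, and $v_t$ can be made to travel between $-1$ and $1$ infinitely often. The objective values then do not converge. So the finiteness of $k$, which enters the proof of Theorem 2.5 through the count of colours, is necessary for the theorem itself.
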